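\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Xp}{\boldsymbol X}
\newcommand{\Yp}{\boldsymbol Y}
\newcommand{\Zp}{\boldsymbol Z}
\newcommand{\Up}{\boldsymbol U}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sS}{\mathsf S}
\newcommand{\sW}{\mathsf W}
\newcommand{\sU}{\mathsf U}

\begin{document}

\title{Temporal Causality Tests for Discrete Time Series\\
when the Confounder Is Not Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
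\maketitle

\begin{abstract}
We study how to detect the temporally causal influence of one discrete time
series on another when both are driven by a confounder that is never observed.
The confounder is a Markov chain on an arbitrary state space, and it may alter
every transition probability of the observed series. It is assumed to receive
no feedback, and to change state with probability at most $\gamma$ at each
step. For $\gamma$ below an explicit threshold, we show that the directed
information causally conditioned on the hidden confounder can be estimated from
a single observed trajectory at a polynomial rate. The bound is uniform over
all such confounders and requires neither stationarity nor mixing. It leads to
a test whose $p$-values are valid at every sample size. The optimal rate
exponent is shown to be strictly smaller than $1/2$ for every $\gamma>0$, and
to tend to $1/2$ as $\gamma\to0$. Above a second explicit threshold, there are
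influences that no valid test can detect. The two thresholds agree
asymptotically for sparse data, such as finely binned spike trains.
\end{abstract}

\section{Introduction}

\subsection{Directed information and common input}

Let $\Xp=\{X_n\}$, $\Yp=\{Y_n\}$ and $\Zp=\{Z_n\}$ be finite-valued processes.
The {\em causal conditional directed information} (CCDI) of
Kramer~\cite{kramer}, which extends the directed information of
Massey~\cite{massey}, is
\[
I(X_1^n\to Y_1^n\|Z_1^n)=\sum_{i=1}^n I(X_1^i;Y_i\,|\,Y_1^{i-1},Z_1^i).
\]
Its limit per symbol, $I(\Xp\to\Yp\|\Zp)$, is the {\em CCDI rate}. It measures
how much $\Xp$ helps in predicting $\Yp$ once $\Zp$ has been accounted for, in
the sense of Granger~\cite{granger}.

Building on~\cite{KS}, Theocharous, Gregoriou, Sapountzis and
Kontoyiannis~\cite{TGSK} found the limit laws of the plug-in estimator of this
rate for Markov chains, and turned them into a $\chi^2$ test. Their application
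shows how much the conditioning can matter. Among 344 pairs of neurons, an
influence was detected in 85 without conditioning, and in only 20 once a record
of the experimental events was used as $\Zp$.

That record happened to be available. Arousal, attention, and many other inputs
shared by neurons are not recorded, and they too create dependence between
unconnected cells~\cite{brody}. If $\Up=\{U_n\}$ denotes these inputs, the
quantity one would like to know is
\begin{equation}\label{eq:target}
I(\Xp\to\Yp\|\Zp,\Up),
\end{equation}
and the data consist of $(\Xp,\Yp,\Zp)$ alone.

Some restriction on $\Up$ is necessary, since taking $\Up=\Yp$
makes~\eqref{eq:target} zero. A natural one is persistence: at each step, $\Up$
changes state with probability at most $\gamma$. The obvious way to use
persistence is to cut the record into short windows and treat $\Up$ as constant
on each. This leaves a bias that depends on $\gamma$ and does not decrease as
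the record grows. Nor can $\Up$ be decoded, since each of its values affects
only a limited stretch of data. We show that the bias can nevertheless be
removed entirely, with $\gamma$ held fixed.

\subsection{Temporal causality with hidden confounders}

Our model is the following. The confounder $\Up$ is a Markov chain on an
arbitrary, unknown state space. Given $\Up$, the triple $(X_n,Y_n,Z_n)$ is a
Markov chain of order $k$, whose transition matrix at time $n$ is an unknown
function of $U_n$. Every transition has probability at least $\delta$, and a
distinguished symbol (``no neuron fires'') always has probability at least
$1-\rho$. The results are governed by the number
\begin{equation}\label{eq:sigma}
\sigma=\rho\sum_{i=1}^k\frac{p^{\,i-1}}{\lambda^{i}},
\qquad\text{where }p=1-\rho,\quad\lambda=1-2\gamma.
\end{equation}
It compares the speed at which the observed series forgets its past with the
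speed at which the confounder may do so.

\medskip\noindent{\bf CCDI rate estimation. }
Our main result is Theorem~\ref{thm:main}. If
\begin{equation}\label{eq:cond}
\gamma<\tfrac12\qquad\text{and}\qquad\sigma\,(1+\lambda p^k)<1,
\end{equation}
then the CCDI per symbol, conditioned on the path that $\Up$ actually took, can
be estimated with error $O(n^{-b})$ for some $b>0$. Neither the estimator nor
the bound depends on the number of hidden states, on the law of $\Up$, or on
how $\Up$ acts. For any $k$ and $\rho$, condition~\eqref{eq:cond} holds when
$\gamma$ is small enough, and $b$ can be taken to tend to $1/2$ as $\gamma\to0$.

\medskip\noindent{\bf Temporal causality testing. }
Corollary~\ref{cor:test} gives a test of the hypothesis that $\Xp$ has no
temporally causal influence on $\Yp$ given $\Zp$ and $\Up$. Its level is
guaranteed at every sample size. In a stationary ergodic model it eventually
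detects any influence, however weak compared with the confounding.

\medskip\noindent{\bf The cost of not observing the confounder. }
Theorem~\ref{thm:lower} shows that the worst-case error of every estimator is
at least of order $n^{-1/2+\gamma/24}$. The $n^{-1/2}$ rate of~\cite{TGSK} is
therefore lost for every $\gamma>0$. The same theorem shows that influences of
size $\sqrt{\gamma/n}$ can escape every test. Theorem~\ref{thm:fail} shows that,
for $\sigma>1$ and small $\delta$, even the exact law of the observations does
not determine whether~\eqref{eq:target} is zero. For fixed $k$ and $\rho\to0$,
the boundary of this region and that of~\eqref{eq:cond} are both given by
\[
1-2\gamma=(1+o(1))\,\rho^{1/k}.
\]

Section~\ref{s:spikes} evaluates these conditions for spike trains. All proofs
are given in the Appendix.

\medskip\noindent{\bf Hidden Markov and regime-switching models. }
Finite-state hidden Markov models are identifiable generically~\cite{AMR}, and
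under rank conditions~\cite{GCR,AHL}. For general hidden state spaces, there are
results for translation models~\cite{GLL}. When the observations also depend on
their own past, Hu and Shum~\cite{HS} obtain identification from injectivity
conditions, which require the observations to be at least as rich as the hidden
state. Recent work on regime-switching models~\cite{BWL,BMMWL,HBM} treats
finitely many regimes, mainly with Gaussian or exponential-family transitions.
The case $\gamma=0$ of our model is a mixture of Markov chains, as studied by
Diaconis and Freedman~\cite{DFr}. In our setting the observed alphabet is
finite, while the hidden state space may be uncountable. We are not aware of an
earlier estimator of~\eqref{eq:target} with any rate of convergence that is
uniform in the number of hidden states.

\medskip\noindent{\bf Granger causality and common input. }
Estimators of directed information and transfer entropy~\cite{jiao,KS,TGSK,SF},
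and the recent nonparametric test of Shi and Shah~\cite{SS}, condition on
observed processes. Hidden drivers have been handled through linear
non-Gaussian structure~\cite{geiger}, parametric common-input
models~\cite{KP}, and sensitivity analysis~\cite{AF}. Closest in spirit are the
jitter methods of~\cite{AHHG} and their causal development in~\cite{SMRA}. These
also rely on a separation of time scales, but they idealize the background as
having no fine temporal structure within fixed windows. Here the confounder may
jump at any time.

\medskip\noindent{\bf Methods. }
We represent observed words by operators, as is standard for hidden Markov
models~\cite{jaeger}. The main step is to show that signed combinations of these
operators can imitate two interventions that an observer cannot make: resetting
the observed past, and holding the confounder fixed. A similar use of signed
combinations appears in quantum error mitigation~\cite{TBG}. We control their
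statistical cost with a norm taken from the real interpolation
method~\cite{BL}. We also use a time-inhomogeneous form of the analyticity of
hidden Markov entropy rates~\cite{HM}. The example in Theorem~\ref{thm:fail} is
an instance of the coupling of Diaconis and Fill~\cite{DFi}.

\section{Directed information given a hidden process}

\subsection{Basic definitions}

Let $S_n=(X_n,Y_n,Z_n)$ take values in a finite alphabet
$\sS=\mathsf X\times\mathsf Y\times\mathsf Z$, with
$|\mathsf X|,|\mathsf Y|\ge2$ and $|\mathsf Z|\geq1$, and with a distinguished
symbol $0=(0,0,0)$. Fix $k\ge1$. The {\em context} at time $n$ is
$W_n=S_{n-k+1}^n\in\sW=\sS^k$. We write $w\cdot s$ for the context that follows
$w$ when $s$ is observed, and $*$ for the all-zero context. Logarithms are
natural.

Fix $\rho,\delta,\gamma\in(0,1)$. Let $\cQ$ be the set of transition matrices
$Q$ such that
\[
Q(s|w)\ge\delta\quad\text{and}\quad Q(0|w)\ge1-\rho,
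\qquad\text{for all }s\in\sS,\ w\in\sW,
\]
and assume that it is nonempty. Call $Q$ {\em null} if the conditional law of
$y$ given $(w,x,z)$ under $Q(x,y,z|w)$ depends neither on $x$ nor on the
$X$-components of $w$. This is the null hypothesis tested in~\cite{TGSK}.

A {\em model} consists of a standard Borel space $\sU$, a measurable map
$u\mapsto Q_u$ from $\sU$ to $\cQ$, an arbitrary law for $(U_0,W_0)$, and a
Markov kernel $T$ on $\sU$ with
\begin{equation}\label{eq:lazy}
T(u,\{u\})\ge1-\gamma,\qquad u\in\sU.
\end{equation}
Let $\cF_n$ be the $\sigma$-field generated by $(U_0^n,S_{-k+1}^n)$. Given
$\cF_{n-1}$, first $U_n$ is drawn from $T(U_{n-1},\cdot)$, and then $S_n$ is
drawn from $\Theta_n(\cdot|W_{n-1})$, where $\Theta_n=Q_{U_n}$. Only
$S_{-k+1}^n$ is observed.

The class of all such models is $\cM=\cM(k,\rho,\delta,\gamma)$. A model is
called stationary, or ergodic, if $\{(U_n,W_n)\}$ is. Unless stated otherwise,
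$C$ and $c$ denote positive constants that depend only on the alphabets and on
$k,\rho,\delta,\gamma$.

\subsection{The CCDI rate in a hidden environment}

For $w\in\sW$ and $\theta_1,\ldots,\theta_i\in\cQ$, let
\[
\phi_i(w,\theta_1^i)=I(X_1^i;Y_i\,|\,Y_1^{i-1},Z_1^i),
\]
computed for the chain that starts from $W_0=w$ and uses the matrix $\theta_t$
at time $t$. The {\em realized CCDI} is the random variable
\[
I_n=\frac1n\sum_{i=1}^n\phi_i(W_0,\Theta_1^i).
\]
It is the CCDI per symbol given the initial context and the actual path of the
confounder, and it is meaningful without stationarity. The next proposition is
proved in Appendix~\ref{a:rate}.

\begin{proposition}[CCDI rate]\label{prop:rate}\leavevmode
\begin{enumerate}
\item[$(i)$] There are $C_0,c_0>0$, depending only on the alphabets, $k$ and
$\delta$, such that
\[
|\phi_i(w,\theta_1^i)-\phi_d(*,\theta_{i-d+1}^i)|\le C_0e^{-c_0d},
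\qquad 1\le d\le i.
\]
\item[$(ii)$] In a stationary model, $I(\Xp\to\Yp\|\Zp,\Up)$ exists and equals
$\lim_n\EE I_n$. If the model is also ergodic, then $I_n$ converges to it almost
surely.
\item[$(iii)$] If $\Theta_1,\ldots,\Theta_n$ are null, then $I_n=0$. In a
stationary model, $I(\Xp\to\Yp\|\Zp,\Up)=0$ if and only if $\Theta_1$ is almost
surely null.
\end{enumerate}
\end{proposition}

\subsection{CCDI rate estimation}

\begin{theorem}[Estimation without observing the confounder]\label{thm:main}
Suppose~\eqref{eq:cond} holds.
\begin{enumerate}
\item[$(i)$] There are constants $b,C>0$ and estimators
$\hat I_n=\hat I_n(S_{-k+1}^n)$, all depending only on the alphabets and on
$k,\rho,\delta,\gamma$, such that for every model in $\cM$, every $n\geq1$ and
every $\alpha\in(0,1)$,
\begin{equation}\label{eq:main}
\PP\Big(|\hat I_n-I_n|\ge C\,n^{-b}\sqrt{\log(2/\alpha)}\Big)\le\alpha.
\end{equation}
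\item[$(ii)$] Fix the alphabets and $k,\rho,\delta$. For each $b\in(0,1/2)$
there is $\gamma_0>0$ such that part~$(i)$ holds with this $b$ whenever
$\gamma\le\gamma_0$.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{a:words}--\ref{a:main}. The estimator is a
linear combination of the empirical frequencies of words, with deterministic
weights of both signs.

The reason such weights exist is as follows. The observed series forgets its
context after $k$ consecutive zeros. Because of~\eqref{eq:lazy}, the
confounder's kernel is invertible, with $\|T^{-n}\|\le\lambda^{-n}$. When
$\sigma<1$, one can wait until the context is forgotten, and then undo the
motion of the confounder without bringing the context back. Under~\eqref{eq:cond}
this lets us imitate, in expectation, a reset of the context during which no
hidden time passes. Repeated resets act like independent draws from one and the
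same matrix $Q_{U_n}$, and so they give access to nonlinear functions of that
matrix.

\begin{corollary}\label{cor:ident}
Suppose~\eqref{eq:cond} holds. Then, within $\cM$, the law of the observations
determines the joint law of $(W_0,\Theta_1,S_1,\Theta_2,S_2,\ldots)$. In every
stationary ergodic model, $\hat I_n\to I(\Xp\to\Yp\|\Zp,\Up)$ almost surely.
\end{corollary}

\subsection{Testing for causal influence under hidden confounding}

The null hypothesis $H_0$ states that, almost surely, $\Theta_n$ is null for
every $n\ge1$. Under $H_0$ the confounder may still modulate all three series,
and $\Yp$ may still influence $\Xp$. Write
$t_n(\alpha)=Cn^{-b}\sqrt{\log(2/\alpha)}$, with $b$ and $C$ as
in~\eqref{eq:main}.

\begin{corollary}[A finite-sample test]\label{cor:test}
Suppose~\eqref{eq:cond} holds, and reject $H_0$ when $\hat I_n\ge t_n(\alpha)$.
Then, for every model in $\cM$, every $n$, and all $\alpha,\alpha'\in(0,1)$,
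\[
\PP(\text{reject},\ I_n=0)\le\alpha,\qquad
\PP\big(\text{do not reject},\ I_n\ge t_n(\alpha)+t_n(\alpha')\big)\le\alpha'.
\]
In particular, the test has level $\alpha$, and its power tends to~1 in every
stationary ergodic model with $I(\Xp\to\Yp\|\Zp,\Up)>0$.
\end{corollary}

The corresponding $p$-value is
$\min\{1,\,2\exp(-n^{2b}\max\{\hat I_n,0\}^2/C^2)\}$.

\subsection{Fundamental limits}

For the next result, assume there is a product distribution $\pi$ on $\sS$ with
$\min_s\pi(s)>\delta$ and $\pi(0)>1-\rho$. For any $\rho$, this is the case when
$\delta$ is small enough.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\gamma<1/2$.
\begin{enumerate}
\item[$(i)$] There is $c>0$ such that, for all large $n$ and every estimator
$\tilde I_n$, some stationary ergodic model in $\cM$ has
\[
\PP\big(|\tilde I_n-I_n|\ge c\,n^{-1/2+\gamma/24}\big)\ge\tfrac14.
\]
The same holds with $I(\Xp\to\Yp\|\Zp,\Up)$ in place of $I_n$.
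\item[$(ii)$] For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all
large $n$, every level-$\alpha$ test of $H_0$ has power at most
$\alpha+\epsilon$ against some stationary ergodic model in $\cM$ with
$I(\Xp\to\Yp\|\Zp,\Up)\ge c_\epsilon\sqrt{\gamma/n}$.
\end{enumerate}
\end{theorem}

So the exponents of both the estimator and the test are optimal in the limit
$\gamma\to0$, and the restriction $b<1/2$ in Theorem~\ref{thm:main} cannot be
removed. The last result shows that a condition such as~\eqref{eq:cond} is
needed.

\begin{theorem}[Impossibility]\label{thm:fail}
Suppose that $\gamma\ge1/2$, or that $\gamma<1/2$ and $\sigma>1$. If $\delta$ is
small enough, then $\cM$ contains two stationary ergodic models with the same
observed law, one satisfying $H_0$ and the other having
$I(\Xp\to\Yp\|\Zp,\Up)>0$.
\end{theorem}

These two theorems are proved in Appendices~\ref{a:lower} and~\ref{a:fail}. For
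$k=1$, condition~\eqref{eq:cond} reads $\lambda>\rho/(1-\rho+\rho^2)$, while
Theorem~\ref{thm:fail} applies when $\lambda<\rho$. For any fixed $k$, we have
$\sigma=\rho\lambda^{-k}(1+O(\lambda+\rho))$ and $1+\lambda p^k=1+O(\lambda)$.
This gives the common boundary $\lambda\sim\rho^{1/k}$ stated in the
Introduction.

Note that~\eqref{eq:lazy} is required at every hidden state. A bound on the
average switching frequency would not suffice. For example, let the $U_n$ be
independent Bernoulli$(\gamma/2)$ variables. The observations then form a Markov
chain with matrix $(1-\gamma/2)Q_0+(\gamma/2)Q_1$, which need not be null when
$Q_0$ and $Q_1$ are.

\section{Implications for neural spike trains}\label{s:spikes}

Suppose that $\Xp,\Yp,\Zp$ are spike trains with 1~ms bins, as in~\cite{TGSK}.
Then $\rho$ bounds the conditional probability that at least one of the neurons
fires in a bin. A hidden Markov jump process whose jump rate never exceeds
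$\Lambda$ per second satisfies~\eqref{eq:lazy} with $\gamma=\Lambda/1000$. The
table evaluates our conditions for the order $k=2$ used in~\cite{TGSK}, and for
$k=10$, which matches the 10~ms latency discussed there.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$k$ & $\rho$ & Theorem~\ref{thm:main} applies & Theorem~\ref{thm:fail} applies\\
\hline
2 & 0.10 & $\gamma\le0.28$ & $\gamma\ge0.33$\\
10 & 0.05 & $\gamma\le0.04$ & $\gamma\ge0.08$\\
\hline
\end{tabular}
\end{center}

So the confounder need not be slow. In the first row it may jump 280 times per
second, which is more often than the three neurons fire in total.

\medskip\noindent{\bf Concluding remarks. }
These results describe what can be inferred in principle. The constants
in~\eqref{eq:main} have not been optimized, and we make no claim about the
performance of this estimator at experimental sample sizes. The model excludes
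feedback from the observed series to the confounder. Two mathematical questions
remain open: the exact minimax exponent for fixed $\gamma$, and what happens
when $(1+\lambda p^k)^{-1}\le\sigma\le1$.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{a:rate}

For the chain that defines $\phi_i$, we have
\begin{equation}\label{eq:phi}
\phi_i(w,\theta_1^i)=
\EE\log\frac{\theta_i(Y_i\,|\,W_{i-1},X_i,Z_i)}{P(Y_i\,|\,Y_1^{i-1},Z_1^i)},
\end{equation}
where both conditional probabilities lie in $[\delta,1]$.

$(i)$ We may assume that $d\ge2k+2$. Put $j=i-\lfloor d/2\rfloor$. The $k$-step
transition probabilities of $\{W_t\}$ lie in $[\delta^k,1]$. Conditionally on
$(Y_{j+1}^{i-1},Z_{j+1}^i)$, the sequence $W_j,\ldots,W_{i-1}$ is still a Markov
chain. Its $k$-step transition probabilities are proportional to the original
ones times a function $h(w')\ge0$ of the destination. They are therefore at
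least $\delta^kh(w')/\sum_vh(v)$, whatever the origin. By Doeblin's argument,
\[
P(Y_i\,|\,W_j=v,Y_{j+1}^{i-1},Z_{j+1}^i)
\]
varies with $v$ by at most $(1-\delta^k)^{\lfloor(i-1-j)/k\rfloor}$.

The denominator in~\eqref{eq:phi} is an average of these numbers over $v$, so it
can be replaced by the value at $v=*$ with an error exponentially small in $d$.
The integrand then becomes a bounded function of $S_{j+1}^i$, determined by
$\theta_{j+1}^i$. The same function arises for the chain started from $*$ at
time $i-d$. The laws of $W_j$ under the two chains differ in total variation by
at most $(1-\delta^k)^{\lfloor d/2k\rfloor}$, and $(i)$ follows.

$(ii)$ By $(i)$, and since $0\le\phi_i\le\log|\mathsf Y|$,
\begin{equation}\label{eq:local}
\Big|I_n-\frac1n\sum_{t=0}^{n-1}\phi_d(*,\Theta_{t+1}^{t+d})\Big|
\le C_0e^{-c_0d}+\frac dn\log|\mathsf Y|.
\end{equation}
Let $n\to\infty$ and then $d\to\infty$. Under stationarity this shows that
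$\EE I_n$ converges. Under ergodicity it shows, by the ergodic theorem, that
$I_n$ converges almost surely to the same limit. Also,
\[
n\,\EE I_n=\sum_{i=1}^nI(X_1^i;Y_i\,|\,Y_1^{i-1},Z_1^i,U_1^i,W_0).
\]
This is a difference of two sums of conditional entropies of the $Y_i$. By the
chain rule, removing $W_0$ from the conditioning changes each sum by at most
$\log|\sW|$.

$(iii)$ If $\theta_i$ is null, the ratio in~\eqref{eq:phi} equals~1. For the
converse, let $\psi(Q)$ be the largest total variation distance between the
conditional laws of $y$ at two triples $(w,x,z)$ that differ only in their
$X$-components. Let $i>k$. Each value of $(W_{i-1},X_i,Z_i)$ has probability at
least $\delta^{k+1}$ given $(Y_1^{i-k-1},Z_1^{i-k-1})$. Write $\phi_i$ as an
average of relative entropies, and keep only the two triples that attain
$\psi(\theta_i)$. Pinsker's inequality and the triangle inequality give
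$\phi_i\ge\delta^{k+1}\psi(\theta_i)^2$. So in a stationary model the rate is at
least $\delta^{k+1}\EE\psi(\Theta_1)^2$. \qed

\subsection{Word statistics and their operators}\label{a:words}

By an {\em operator} we mean a rule that assigns, to each model in $\cM$, a
bounded linear map on the bounded measurable functions
$g:\sU\times\sW\to\mathbb C$. Its norm $\|A\|$ is the supremum, over all models,
of the norm induced by the supremum norm on functions.

A {\em word statistic} is a complex function $F$ on the words of length at least
$k$, not depending on the model, such that
\[
|F|:=\sup_{s_{-k+1},s_{-k+2},\ldots}\ \sum_{i\ge0}e^{\gamma i}\,
|F(s_{-k+1}^i)|<\infty.
\]
Its operator is
\[
M_Fg(u,w)=\EE\Big[\sum_{i\ge0}F(S_{-k+1}^i)\,g(U_i,W_i)\,\Big|\,U_0=u,W_0=w\Big],
\]
and clearly $\|M_F\|\le|F|$. By the Markov property, $M_FM_{F'}=M_{F\star F'}$,
where
\[
(F\star F')(s_{-k+1}^i)=\sum_{j=0}^iF(s_{-k+1}^j)F'(s_{j-k+1}^i),
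\qquad |F\star F'|\le|F|\,|F'|.
\]

For $0<\beta<1$, define
\[
\|A\|_\beta=\inf\Big\{\sum_j|F_j|^\beta\,\|M_{F_j}\|^{1-\beta}\;:\;
A=\sum_jM_{F_j}\Big\},
\]
and let $\cA_\beta$ be the set of operators with $\|A\|_\beta<\infty$. We have
$\|A\|\le\|A\|_\beta\le\|A\|_{\beta'}$ for $\beta<\beta'$, and
$\|M_F\|_\beta\le|F|$. Multiplying two decompositions shows that
$\|\cdot\|_\beta$ is submultiplicative. Concatenating decompositions shows that
absolutely convergent series converge. So $\cA_\beta$ is a Banach algebra, with
identity $\Id$.

\begin{lemma}\label{lem:split}
Let $\|A\|_{\beta'}<a$ and $t>0$. There is a word statistic $F$ with
$|F|\le t^{1-\beta'}a$ and $\|A-M_F\|\le t^{-\beta'}a$. Moreover, for
$0<\beta<\beta'$,
\begin{equation}\label{eq:interp}
\|A\|_\beta\le(t^{1-\beta'}a)^\beta\,(\|A\|+t^{-\beta'}a)^{1-\beta}
+t^{\beta-\beta'}a.
\end{equation}
\end{lemma}

\begin{proof}
Take a decomposition of $A$ with
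$\sum_j|F_j|^{\beta'}\|M_{F_j}\|^{1-\beta'}\le a$, and let $F$ be the sum of
those $F_j$ with $|F_j|\le t\|M_{F_j}\|$. Then $|F|\le t^{1-\beta'}a$. The
remaining terms satisfy
$\sum|F_j|^\beta\|M_{F_j}\|^{1-\beta}\le t^{\beta-\beta'}a$ for every
$0\le\beta<\beta'$. The case $\beta=0$ bounds $\|A-M_F\|$. Decomposing $A$ into
$M_F$ and the remaining terms gives~\eqref{eq:interp}.
\end{proof}

We use two consequences of~\eqref{eq:interp}. First, let
$\cA_+=\bigcup_{\beta}\cA_\beta$, which is an algebra. Letting $\beta\to0$ and
then $t\to\infty$ shows that $\|A\|_\beta\to\|A\|$ for each $A\in\cA_+$. Hence:
\begin{enumerate}
\item[(P1)] If $B\in\cA_+$ and $\|B\|<1$, then $(\Id-B)^{-1}$ and
$(\Id-B)^{-1/2}$, defined by their power series, belong to $\cA_+$.
\end{enumerate}
Second, let $\gamma\to0$ with the other parameters fixed, so that the class and
the norms vary with $\gamma$. Call a family of operators, indexed by $\gamma$,
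{\em tame} if $\limsup_{\gamma\to0}\|A\|_\beta<\infty$ for every $\beta<1$. Tame
families form an algebra, which contains $M_F$ whenever $|F|$ stays bounded.
Letting $\gamma\to0$ and then $t\to\infty$ in~\eqref{eq:interp} gives:
\begin{enumerate}
\item[(P2)] If $B$ is tame and $\|B\|\to0$, then $\|B\|_\beta\to0$ for every
$\beta<1$. Consequently $(\Id-B)^{-1}$ and $(\Id-B)^{-1/2}$ are tame.
\end{enumerate}

The next lemma gives the statistical meaning of $\|\cdot\|_\beta$. Let
$\|V\|_G=\inf\{a>0:\EE e^{|V|^2/a^2}\le2\}$ be the sub-Gaussian norm of a random
variable, and let $\mathbf 1$ be the constant function.

\begin{lemma}\label{lem:est}
For each $A\in\cA_\beta$ and $n\geq1$ there is a function $\hat A_n$ of
$S_{-k+1}^n$ such that, in every model,
\[
\Big\|\hat A_n-\frac1n\sum_{t=0}^{n-1}A\mathbf 1(U_t,W_t)\Big\|_G
\le C\,\|A\|_\beta\,n^{-\beta/2}.
\]
\end{lemma}

\begin{proof}
Suppose that $\xi_t$ is $\cF_{t+i}$-measurable and $|\xi_t|\le a$. Then
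\begin{equation}\label{eq:azuma}
\Big\|\frac1n\sum_{t=0}^{n-1}\big(\xi_t-\EE[\xi_t|\cF_t]\big)\Big\|_G
\le Ca\sqrt{i/n}.
\end{equation}
This is trivial for $i=0$. Otherwise, split the sum into $i$ martingales
according to the residue of $t$ modulo $i$, and apply Azuma's inequality to each.

Apply Lemma~\ref{lem:split} with $\beta'=\beta$ and $t=\sqrt n$. It gives $F$
with $|F|\le2\|A\|_\beta n^{(1-\beta)/2}$ and
$\|A-M_F\|\le2\|A\|_\beta n^{-\beta/2}$. Set
\[
\hat A_n=\frac1n\sum_{t=0}^{n-1}\sum_{i=0}^{n-t}F(S_{t-k+1}^{t+i}).
\]
The term with index $i$ has modulus at most $|F|e^{-\gamma i}$, so extending the
inner sum to infinity changes $\hat A_n$ by at most $C|F|/n$. Given $\cF_t$, the
extended inner sum has mean $M_F\mathbf 1(U_t,W_t)$. By~\eqref{eq:azuma}, the
total fluctuation has norm at most
$C|F|\sum_ie^{-\gamma i}\sqrt{i/n}\le C|F|/\sqrt n$.
\end{proof}

\subsection{Recovering the hidden operators}

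Let $T$ act on the first argument of $g$, and define
\[
E_wg(u,v)=\mathbb I_{\{v=w\}}\,g(u,v),\qquad J_wg(u,v)=g(u,w),\qquad
D_{w,s}g(u,v)=Q_u(s|w)\,g(u,v).
\]
The operator $J_w$ resets the context to $w$. Both $T$ and the $D_{w,s}$ commute
with every $E_v$ and $J_v$, and
\[
J_vJ_w=J_w,\qquad E_wJ_w=E_w,\qquad J_wE_w=J_w.
\]
The indicators of the words $w$ and $(w,s)$ have operators $E_w$ and
$M_{w,s}=E_wTD_{w,s}J_{w\cdot s}$, respectively. The transition operator of
$\{(U_n,W_n)\}$ is $L=\sum_{w,s}M_{w,s}$, so it too comes from a word statistic.
We have $LJ_v=TJ_v$ and $J_wM_{w,s}=TD_{w,s}J_{w\cdot s}$. Therefore
\begin{equation}\label{eq:TD}
T=\sum_vE_vLJ_v,\qquad TD_{w,s}=\sum_vE_vJ_wM_{w,s}J_v.
\end{equation}
Finally, \eqref{eq:lazy} gives $\|T-(1-\gamma)\Id\|\le\gamma$. So
$\|\Id-T\|\le2\gamma$ and, for $\gamma<1/2$, $\|T^{-1}\|\le1/\lambda$.

\begin{proposition}\label{prop:ops}
Let $\Gamma\subset\mathbb C\setminus[\delta,1]$ be compact.
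\begin{enumerate}
\item[$(i)$] Under~\eqref{eq:cond}, there is $\beta>0$ such that $\cA_\beta$
contains $T$, all the $D_{w,s}$, and all the resolvents $(\zeta-D_{w,s})^{-1}$
with $\zeta\in\Gamma$.
\item[$(ii)$] For each $\beta<1$, as $\gamma\to0$ we have
$\|T-\Id\|_\beta\to0$, while $\|D_{w,s}\|_\beta$ and
$\sup_{\zeta\in\Gamma}\|(\zeta-D_{w,s})^{-1}\|_\beta$ stay bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
{\em Step 1: Forgetting the context.} Write
$Q_u(s|w)=p\,\mathbb I_{\{s=0\}}+\rho\,Q'_u(s|w)$, where $Q'_u$ is a transition
matrix. Correspondingly, $L=pL_0+\rho L_1$. Each $L_i$ is the product of $T$, on
the left, and a Markov operator. Also, $L_iJ_w=TJ_w$ and $L_0^k=T^kJ_*$.

Thus $L^n$ is the expected product of $n$ independent letters, each equal to
$L_0$ with probability $p$ and to $L_1$ otherwise. Read the letters from the
right, and let $\tau$ be the time at which the first run of $k$ letters $L_0$ is
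completed in an infinite such sequence. Put $a_j=\PP(\tau=k+j)$. An attempt at a
run fails at its $i$th letter with probability $p^{i-1}\rho$, so
\begin{equation}\label{eq:gf}
\sum_{j\ge0}a_jz^j=\frac{p^k}{1-\rho\sum_{i=1}^kp^{i-1}z^i}
\end{equation}
for all $z\geq0$ at which the denominator is positive. Since $\sigma<1$, there
is $\lambda_0\in(0,\lambda)$ with $a_j\le C\lambda_0^j$.

Let $R_j$ be the expected product of the $j$ rightmost letters, given
$\tau=k+j$. Every letter to the left of the run acts as $T$. Hence
\[
\Big\|L^n-\sum_{0\le j\le n-k}a_jT^{n-j}J_*R_j\Big\|\le\PP(\tau>n).
\]
Define $\Pi=\sum_{j\ge0}a_jT^{-j}J_*R_j$. Since
$\|T^{n-j}\|\le\lambda^{-\max\{j-n,0\}}$, it follows that
\begin{equation}\label{eq:forget}
\|L^n-T^n\Pi\|\le C\lambda_0^n,\qquad n\ge0.
\end{equation}
The term $j=0$ of $\Pi$ is $p^kJ_*$. For $j\ge1$, the operator $R_j$ begins with
a factor $T$, so $\|T^{-j}J_*R_j\|\le\lambda^{1-j}$. By~\eqref{eq:gf}
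and~\eqref{eq:cond},
\begin{equation}\label{eq:kappa}
\|\Pi-p^kJ_*\|\le\frac{\lambda p^k\sigma}{1-\sigma}<1.
\end{equation}
In particular, $\|\Pi\|\le2$.

From $R_jJ_w=T^jJ_w$ and the definition of $\Pi$, we get
\[
\Pi J_w=J_w,\qquad J_w\Pi=\Pi.
\]
These imply $\Pi^2=\Pi$ and $L\Pi=T\Pi$. By~\eqref{eq:forget},
$\Pi=\lim_nT^{-n}L^n$, so also $\Pi L=T\Pi$. Hence $\Pi$ commutes with $L$.

\smallskip
{\em Step 2: Two identities.} Let $P$ be a polynomial in $L$ with
$\|P-\Pi\|\le1/30$, and put $N=2(2\Pi-\Id)(P-\Pi)$. Then $\|N\|\le1/3$ and
$2P-\Id=(2\Pi-\Id)(\Id+N)$. All these operators commute, and
$(2\Pi-\Id)^2=\Id$. So $\Id-4(P-P^2)=(\Id+N)^2$, which gives
\begin{equation}\label{eq:sign}
2\Pi-\Id=(2P-\Id)\big(\Id-4(P-P^2)\big)^{-1/2},\qquad
\|4(P-P^2)\|\le24\|P-\Pi\|<1.
\end{equation}
Next, for any operator $G$, put $B=E_w-E_w\Pi G=E_w\Pi(J_w-G)$. Then
$J_w(\Id-B)=\Pi G$. So
\begin{equation}\label{eq:reset}
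J_w=\Pi G\,(\Id-B)^{-1}\qquad\text{whenever }\|B\|<1.
\end{equation}

\smallskip
{\em Step 3: $\Pi\in\cA_+$.} Because $\lambda_0<1-2\gamma$, we can choose
$\lambda_1>\lambda_0$ and $\gamma_1>\gamma$ so that the discs $|z|\le\lambda_1$
and $|z-(1-\gamma)|\le\gamma_1$ are disjoint. Let $\epsilon>0$. By Runge's
theorem there is a polynomial $f(z)=\sum_nf_nz^n$ with $|f|\le\epsilon$ on the
first disc and $|f-1|\le\epsilon$ on the second. Cauchy's estimates give
$|f_n|\le\epsilon\lambda_1^{-n}$ and
$\|f(T)-\Id\|\le\epsilon\sum_{i\geq0}(\gamma/\gamma_1)^i$.
By~\eqref{eq:forget}, the operator
\[
f(L)-\Pi=(f(T)-\Id)\Pi+\sum_nf_n(L^n-T^n\Pi)
\]
has norm at most $C\epsilon$. For small $\epsilon$, apply~\eqref{eq:sign} with
$P=f(L)$, and use~(P1).

\smallskip
{\em Step 4: All resets are in $\cA_+$.} Take $w=*$ and $G=E_*$
in~\eqref{eq:reset}. The operator $J_*-E_*=(\Id-E_*)J_*$ has norm at most~1, and
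$J_*(J_*-E_*)=0$. So $\|B\|<1$ by~\eqref{eq:kappa}, and $J_*\in\cA_+$ by~(P1).

It follows that $B'=(\Id-T)J_*=J_*-LJ_*$ is in $\cA_+$. Its norm is at most
$2\gamma<1$, so $T^{-1}J_*=J_*(\Id-B')^{-1}$ is in $\cA_+$.

Now suppose that $J_w\in\cA_+$, and fix $s$. Then
\[
V=(T^{-1}J_*)J_wM_{w,s}=D_{w,s}J_{w\cdot s}
\qquad\text{and}\qquad
B''=J_*-VJ_*=(\Id-D_{w,s})J_*
\]
are in $\cA_+$, and $\|B''\|\le1-\delta$. Hence
$J_{w\cdot s}=(\Id-B'')^{-1}V$ is in $\cA_+$. Every context can be reached from
$*$, so $\cA_+$ contains every $J_w$.

\smallskip
{\em Step 5: Proof of $(i)$.} By~\eqref{eq:TD} and~(P1), the algebra $\cA_+$
contains $T$, $T^{-1}$ and each $D=D_{w,s}$. Given $\zeta\in\Gamma$, choose a
polynomial $f$ with $|1-(\zeta-x)f(x)|\le1/2$ for $x\in[\delta,1]$. With
$B=\Id-(\zeta-D)f(D)$, we have $(\zeta-D)^{-1}=f(D)(\Id-B)^{-1}\in\cA_+$. The
resolvent set of $D$ in $\cA_\beta$ is open, and it grows as $\beta$ decreases.
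By compactness, one $\beta$ serves for all of $\Gamma$.

\smallskip
{\em Step 6: Proof of $(ii)$.} As $\gamma\to0$, we have
$\sigma(1+\lambda p^k)\to1-p^{2k}<1$, so~\eqref{eq:cond} holds for small
$\gamma$. The classes $\cM$ shrink as $\gamma$ decreases, so~\eqref{eq:forget}
holds with $C$ and $\lambda_0$ independent of $\gamma$. Put
$m=\lceil\gamma^{-1/2}\rceil$, so that $m\to\infty$ and $\gamma m\to0$.

The operator $P=L^m$ comes from a word statistic of norm $e^{\gamma m}$, and
$\|P-\Pi\|\le C\lambda_0^m+4\gamma m\to0$. By~\eqref{eq:sign} and~(P2), $\Pi$ is
tame.

Let $F(S_{-k+1}^i)$ be the indicator that $i\le m$ and that $i$ is the first
time at which $W_i=w$. Then $|F|\le e^{\gamma m}$, and
\[
\|M_F-J_w\|\le2\gamma m+(1-\delta^k)^{\lfloor m/k\rfloor}\to0.
\]
By~\eqref{eq:reset} with $G=M_F$, and by~(P2), each $J_w$ is tame.
By~\eqref{eq:TD}, so is $T$. Then (P2) shows that $\|T-\Id\|_\beta\to0$, and that
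$T^{-1}$ and $D=D_{w,s}$ are tame.

Finally, fix $\zeta\in\Gamma$, and let $h$ be a continuous function on $[0,1]$
that equals $1/(\zeta-x)$ on $[\delta,1]$. Let $\hat x$ be the proportion of the
visits to $w$ at times $0,\ldots,m-1$ that are followed by $s$, with $\hat x=0$
if there are none. Put $F(S_{-k+1}^i)=h(\hat x)$ if $i$ is the first time in
$[m,2m]$ at which $W_i=W_0$, and $F=0$ otherwise. Then
$|F|\le e^{2\gamma m}\max|h|$.

With probability at least $1-2\gamma m$, the confounder stays at $U_0=u$ up to
time $2m$. Given this event, the observations form a homogeneous chain with
matrix $Q_u\in\cQ$. So, uniformly over $u$ and over models, $\hat x$ converges to
$Q_u(s|w)$ in probability, and the return to $W_0$ occurs with probability
tending to~1. Hence $\|M_F-(\zeta-D)^{-1}\|\to0$. By~(P2) with
$B=\Id-(\zeta-D)M_F$, the resolvent $(\zeta-D)^{-1}=M_F(\Id-B)^{-1}$ is tame. A
resolvent bound $a$ at $\zeta$ implies the bound $2a$ within distance $1/(2a)$
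of $\zeta$, so compactness gives uniformity on $\Gamma$.
\end{proof}

\subsection{Analytic continuation of the CCDI}

Let $\Omega_\eta$ be the set of complex arrays $\theta(s|w)$ whose entries all
lie within distance $\eta$ of the interval $[\delta,1]$.

\begin{lemma}\label{lem:analytic}
For each $\epsilon>0$ there are $\eta,C_\epsilon>0$, depending only on
$\epsilon$, the alphabets, $k$ and $\delta$, with the following property. For
every $d$ there is a function $f_d$, analytic on a neighborhood of
$\Omega_\eta^d$, that agrees with $\phi_d(*,\cdot)$ on $\cQ^d$ and satisfies
$|f_d|\le C_\epsilon e^{\epsilon d}$ on $\Omega_\eta^d$.
\end{lemma}

\begin{proof}
Let $\delta'=\delta/|\sS|$. Let $\cN_r$ be the open convex set of complex arrays
at supremum distance less than $r$ from some transition matrix with entries at
least $\delta'$. For nonempty sets $\Lambda_1,\ldots,\Lambda_d\subset\sS$, put
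\[
P_\Lambda(\theta)=\sum_{s_1\in\Lambda_1,\ldots,s_d\in\Lambda_d}\
\prod_{t=1}^d\theta_t(s_t|w_{t-1}),\qquad w_0=*,\quad w_t=w_{t-1}\cdot s_t.
\]

We first show that $P_\Lambda$ has no zeros in $\cN_r^d$, for some $r>0$
independent of $d$. Group the times into blocks of length $k$, the last one
possibly shorter. Then $P_\Lambda$ is the sum of the entries of a product of
rectangular matrices, indexed by the permitted blocks, the first of which has a
single row. Each such matrix $M$ is entrywise within $r'=(1+r)^k-1$ of a matrix
$M^0$ with entries in $[a,1]$, where $a=(\delta')^k$.

Suppose that the entries of a nonzero row vector $v$ lie in a closed sector of
opening $\pi/2$. After a rotation, $v=v'+\mathrm iv''$ with $v',v''$
nonnegative. Let $m',m''$ be the sums of their entries, and assume by symmetry
that $m''\ge m'$. Each entry of $vM^0$ has real part in $[0,m']$ and imaginary
part at least $am''$. So its argument is in $[\arctan a,\pi/2]$, and its modulus
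is at least $am''$. Passing from $M^0$ to $M$ moves the entry by at most
$2r'm''$. For small $r$, this changes its argument by at most
$\frac12\arctan a$. Hence the entries of $vM$ are nonzero and again lie in a
sector of opening $\pi/2$. By induction, $P_\Lambda\ne0$.

Write $2r_0$ for such an $r$. On $\cN_{2r_0}^d$ there is an analytic branch of
$\log P_\Lambda$ that is real at transition matrices with entries at least
$\delta'$. At those points it lies in $[d\log\delta',0]$, and everywhere its real
part is at most $Cd$. Apply the Borel--Carath\'eodory inequality on complex lines
through those points. It gives $|\log P_\Lambda|\le Cd$ on $\cN_{r_0}^d$.

Now
\[
\phi_d(*,\theta)=\sum_{s_1^d}P(s_1^d)\log
\frac{P(s_1^d)\,P(y_1^{d-1},z_1^d)}{P(s_1^{d-1},x_d,z_d)\,P(y_1^d,z_1^d)},
\]
and each probability here has the form $P_\Lambda$. On $\cN_r^d$ we have
$\sum|P(s_1^d)|\le(1+|\sS|r)^d$. So for small $r\le r_0$, the function
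$\phi_d(*,\cdot)$ extends analytically to $\cN_r^d$, with modulus at most
$C_\epsilon e^{\epsilon d}$. To obtain $f_d$, compose this extension with the row
normalization $\theta(s|w)\mapsto\theta(s|w)/\sum_{s'}\theta(s'|w)$, which maps a
neighborhood of $\Omega_\eta$ into $\cN_r$ when $\eta$ is small.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and its corollaries}\label{a:main}

Fix $\epsilon>0$, and take $\eta$ and $f_d$ from Lemma~\ref{lem:analytic}. Let
$\Gamma$ be the closed curve at distance $\eta$ from $[\delta,1]$, with length
$|\Gamma|$. Let $\beta$ be any exponent for which the conclusion of
Proposition~\ref{prop:ops}~$(i)$ holds. For an array $\zeta=(\zeta_{w,s})$ with
entries in $\Gamma$, put $R(\zeta)=\prod_{w,s}(\zeta_{w,s}-D_{w,s})^{-1}$. This
is continuous in $\zeta$ as an element of $\cA_\beta$. Let
\[
K=(|\Gamma|/2\pi)^{|\sS|^{k+1}}\max_\zeta\|R(\zeta)\|_\beta,
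\qquad\Delta=T-\Id.
\]

Consider the operator
\[
A_dg(u,w)=\int T(u,du_1)\cdots T(u_{d-1},du_d)\,
f_d(Q_{u_1},\ldots,Q_{u_d})\,g(u_d,w).
\]
Write each of the $d$ kernels as $\Id+\Delta$, and expand. A term with $j$
factors $\Delta$ has the form
\[
\int\Delta(u,du_1)\cdots\Delta(u_{j-1},du_j)\,
f(Q_u,Q_{u_1},\ldots,Q_{u_j})\,g(u_j,w),
\]
where $f$ is obtained from $f_d$ by setting consecutive arguments equal. By
Cauchy's formula in each scalar variable, this term is the operator
\[
\oint f(\zeta_0,\ldots,\zeta_j)\,R(\zeta_0)\,\Delta\,R(\zeta_1)\cdots
\Delta\,R(\zeta_j),
\]
where each scalar variable is integrated over $\Gamma$ against
$d\zeta/(2\pi\mathrm i)$. Its norm in $\cA_\beta$ is at most
$C_\epsilon e^{\epsilon d}K^{j+1}\|\Delta\|_\beta^j$. Summing over all terms,
\begin{equation}\label{eq:Ad}
\|A_d\|_\beta\le C_\epsilon Ke^{\epsilon d}(1+K\|\Delta\|_\beta)^d
\le C_\epsilon Ke^{\kappa d},\qquad\kappa:=\epsilon+K\|\Delta\|_\beta.
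\end{equation}

Let $\hat I_n$ be the real part of the statistic that Lemma~\ref{lem:est} assigns
to $A_d$. We have
$A_d\mathbf 1(U_t,W_t)=\EE[\phi_d(*,\Theta_{t+1}^{t+d})\,|\,\cF_t]$. Combining
Lemma~\ref{lem:est} with~\eqref{eq:Ad}, \eqref{eq:azuma} and~\eqref{eq:local}
gives
\[
\|\hat I_n-I_n\|_G\le C\Big(e^{\kappa d}n^{-\beta/2}+\sqrt{d/n}+d/n
+e^{-c_0d}\Big),
\]
where $C$ may also depend on $\epsilon$ and $\beta$. Take
$d=1+\lfloor\beta\log n/(2c_0+2\kappa)\rfloor$. The right side is then at most
$Cn^{-b}$, with
\[
b=\frac\beta2\cdot\frac{c_0}{c_0+\kappa}.
\]
Markov's inequality now gives~\eqref{eq:main}, which proves~$(i)$.

For $(ii)$, first choose $\beta$ close to~1 and $\epsilon$ small. This fixes
$\Gamma$. By Proposition~\ref{prop:ops}~$(ii)$, this $\beta$ is admissible for
small $\gamma$, and $K\|\Delta\|_\beta\to0$ as $\gamma\to0$. Since $c_0$ does not
depend on $\gamma$, the exponent $b$ can be made as close to $1/2$ as desired.
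\qed

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
Let $m_1,\ldots,m_d$ be monomials in the entries of a transition matrix, and let
$m_t(D)$ be the same monomials in the operators $D_{w,s}$. Then
\[
\EE\Big[\mathbb I_{\{W_0=w\}}\prod_{t=1}^dm_t(\Theta_t)\Big]
=\EE\big[A\mathbf 1(U_0,W_0)\big],\qquad A=E_wTm_1(D)\cdots Tm_d(D).
\]
By Proposition~\ref{prop:ops}, $A$ is a limit of operators $M_F$, uniformly over
$\cM$. Each number $\EE[M_F\mathbf 1(U_0,W_0)]=\EE\sum_iF(S_{-k+1}^i)$ is
determined by the observed law. As $\cQ$ is compact, these moments determine the
law of $(W_0,\Theta_1,\Theta_2,\ldots)$, and hence the stated joint law.

Almost sure convergence follows from~\eqref{eq:main} with $\alpha=n^{-2}$, the
Borel--Cantelli lemma, and Proposition~\ref{prop:rate}~$(ii)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The two events imply $|\hat I_n-I_n|\ge t_n(\alpha)$ and
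$|\hat I_n-I_n|\ge t_n(\alpha')$, respectively, so~\eqref{eq:main} applies. The
last sentence follows from Proposition~\ref{prop:rate}~$(ii)$ and~$(iii)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{a:lower}

Let $\xi(s)=f(x)g(y)$, where $f$ and $g$ have mean~0 and variance~1 under $\pi$.
For small $|v|$, put $\pi_v(s)=\pi(s)(1+v\xi(s))$. As a transition matrix that
ignores its context, $\pi_v$ belongs to $\cQ$. It has the same three marginals as
$\pi$, and under it $Z$ is independent of $(X,Y)$.

All the models below are stationary, with $Q_u=\pi_{ah(u)}$ for a function
$|h|\le1$ and a small $a>0$. For such a model,
\begin{equation}\label{eq:iid}
I_n=\frac1n\sum_{t=1}^nD(\pi_{ah(U_t)}\|\pi),\qquad
D(\pi_v\|\pi)=\frac{v^2}2+O(|v|^3),
\end{equation}
where $D(\cdot\|\cdot)$ is relative entropy.

\medskip\noindent{\em Part $(i)$.}
We construct two confounders whose autocovariances differ much more at lag~0 than
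at all positive lags combined. Put $q=1-\gamma$.

Let $\mu$ be a measure on $[0,2\pi)$ of mass at most~1. The hidden states are the
pairs of angles $(\omega,\varphi)$, together with one extra state $\partial$. Set
$h(\omega,\varphi)=\cos\varphi$ and $h(\partial)=0$. Let $\nu$ be the product of
$\mu$ and the uniform law, with the remaining mass placed at $\partial$. At each
step, the confounder stays where it is with probability $q$. With probability
$\gamma/2$ it moves from $(\omega,\varphi)$ to $(\omega,\varphi+\omega)$, or
stays at $\partial$. With probability $\gamma/2$ it is redrawn from $\nu$.

The law $\nu$ is invariant, $\nu(h)=0$, and $T$ contracts signed measures of mass
zero by the factor $1-\gamma/2$ in total variation. Also,
\[
r(t):=\EE[h(U_0)h(U_t)]
=\frac12\int\mathrm{Re}\Big(q+\frac\gamma2e^{\mathrm i\omega}\Big)^t\,\mu(d\omega).
\]

For an integer $N\ge1$, define real coefficients $c_j$ by
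\[
\sum_jc_jy^j=5^{-N}(1-q^2)\sum_{i=0}^{N-1}\big(q^2-2q(1+q)y\big)^i.
\]
Then $\sum_j|c_j|\le1/4$. Let $\mu_+$ and $\mu_-$ be the positive and negative
parts of the measure whose density, with respect to the uniform law on
$[0,2\pi)$, is $2c_0+4\sum_{j\ge1}c_j\cos j\omega$. Both have mass at most~1. The
corresponding autocovariances satisfy
\[
r_+(t)-r_-(t)=\sum_j\binom tjq^{t-j}(\gamma/2)^jc_j.
\]
Put $y=\gamma z/(2(1-qz))$ and $B(z)=q(q-z)/(1-qz)$. Direct calculation gives
$B(z)=q^2-2q(1+q)y$ and $1-B(z)=(1-q^2)/(1-qz)$. Therefore
\[
\sum_{t\ge0}\big(r_+(t)-r_-(t)\big)z^t=\frac1{1-qz}\sum_jc_jy^j
=5^{-N}\big(1-B(z)^N\big).
\]
We have $B(0)=q^2$, and $|B|=q<e^{-\gamma/2}$ on the unit circle. Cauchy's
estimates on a slightly larger circle give
\begin{equation}\label{eq:cov}
r_+(0)-r_-(0)\ge\gamma\,5^{-N},\qquad
\sum_{t\ge1}|r_+(t)-r_-(t)|\le C\,(5e^{\gamma/2})^{-N}.
\end{equation}

Let $a=a_0n^{-1/6}$, and let $N$ be the least integer with
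$(5e^{\gamma/2})^{-N}\le a$. Since $\log5+\gamma/2\le2$, we have
$5^{-N}\ge a^{1-\gamma/4}/5$. By~\eqref{eq:iid} and~\eqref{eq:cov}, for large $n$
the CCDI rates of the two models differ by at least $ca^{3-\gamma/4}$. This is of
order $n^{-1/2+\gamma/24}$.

It remains to compare the observed laws. Number the observed symbols
$1,\ldots,n+k$, put $\xi_t=\xi(S_t)$, and let $\nu_t$ be the conditional law of
$U_t$ given the symbols before time $t$. Then $\nu_1=\nu$ and
\[
\nu_{t+1}=\Big[\frac{(1+a\xi_th)\,\nu_t}{1+a\xi_t\nu_t(h)}\Big]T.
\]
The bracket differs from $\nu_t$ by $O(a)$, so the contraction property gives
$\nu_t-\nu=O(a)$ in total variation. The bracket therefore equals
$\nu_t+a\xi_th\nu+O(a^2)$, where the error has mass zero. Using contraction
again,
\[
\nu_t(h)=a\sum_{j=1}^{t-1}r(j)\,\xi_{t-j}+O(a^2),
\]
uniformly in $t$, $\mu$ and the observations.

Given the past, $S_t$ has law $\pi_{a\nu_t(h)}$. By~\eqref{eq:cov} and the choice
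of $N$, the parameter $a\nu_t(h)$ differs between the two models by $O(a^3)$. By
the chain rule, the relative entropy between the two observed laws is
$O(na^6)=O(a_0^6)$. For small $a_0$, Pinsker's inequality shows that their total
variation distance is at most $1/4$. So under one of the two models, any
estimator misses the CCDI rate by at least half the gap, with probability at
least $3/8$.

Finally, by~\eqref{eq:iid} and the contraction property, $I_n$ has mean equal to
the CCDI rate and variance $O(a^4/n)$. So Chebyshev's inequality gives the claim
for $I_n$ as well.

\medskip\noindent{\em Part $(ii)$.}
Let $U_t=\pm1$ change sign with probability $\gamma$, and let $h(u)=u$.
By~\eqref{eq:iid}, the CCDI rate is at least $a^2/3$ for small $a$. Compare this
model with the null model of independent symbols with law $\pi$. If $\Up'$ is an
independent copy of $\Up$, the $\chi^2$-divergence between the observed laws
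satisfies
\[
1+\chi^2=\EE\prod_{t=1}^{n+k}(1+a^2U_tU'_t)
=\sum_{j\ge0}\ \sum_{t_1<\cdots<t_{2j}}\ \prod_{i=1}^j
a^4\lambda^{2(t_{2i}-t_{2i-1})}
\le\exp\Big(\frac{(n+k)a^4}{2\gamma}\Big).
\]
Take $a^2=3c_\epsilon\sqrt{\gamma/n}$. For small $c_\epsilon$ and large $n$, the
total variation distance is at most $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}\label{a:fail}

The class $\cM$ grows with $\gamma$, and $\sigma\to\infty$ as
$\gamma\uparrow1/2$. So we may assume that $\gamma<1/2$ and $\sigma>1$.

We first construct a null matrix with eigenvalue $\lambda$. Let $\sigma(\rho')$
denote~\eqref{eq:sigma} with $\rho'$ in place of $\rho$. Choose
$0<\rho_1<\rho_2<\rho$ with $\sigma(\rho_1)<1<\sigma(\rho_2)$. For small
$\epsilon\in(0,\min\{\gamma,\rho_1/2\})$, the intermediate value theorem gives
$\rho'\in(\rho_1,\rho_2)$ such that
\begin{equation}\label{eq:ivt}
\sigma(\rho')-\Big(\frac{1-\rho'}\lambda\Big)^k\frac\epsilon{\gamma-\epsilon}=1.
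\end{equation}
Let $\bar Q(\cdot|w)$ be a product law with full support, chosen as follows. The
pair $(Y,Z)$ has a fixed law, which gives probability $1-\epsilon$ to $(0,0)$.
The law of $X$ depends on $w$ in such a way that $\bar Q(0|*)=1-2\epsilon$, and
$\bar Q(0|w)=1-\rho'$ for $w\ne*$. This matrix is null.

Define $h_k=-\epsilon/(\gamma-\epsilon)$, and
$h_j=(\rho'+(1-\rho')h_{j+1})/\lambda$ for $j=k-1,\ldots,0$. By~\eqref{eq:ivt},
$h_0=1$. Put $h(w)=h_j$ when $w$ ends in exactly $j$ zeros. Then
\begin{equation}\label{eq:eigen}
\sum_s\bar Q(s|w)\,h(w\cdot s)=\lambda h(w),\qquad w\in\sW.
\end{equation}

The first model is the stationary chain with matrix $\bar Q$ and a constant
confounder. In the second, $U_n=\pm1$ changes sign with probability $\gamma$, and
\[
Q_u(s|w)=\bar Q(s|w)\,\frac{1+au\,h(w\cdot s)}{1+a\lambda u\,h(w)}.
\]
For small $a>0$, these are transition matrices by~\eqref{eq:eigen}, and
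$Q_u(0|w)>1-\rho$. So $\bar Q$ and $Q_{\pm1}$ belong to $\cQ$ when $\delta$ is
small.

Draw $W_0$ from the stationary law of $\bar Q$, and let
$\PP(U_0=u|W_0)=(1+au\,h(W_0))/2$. If
$\PP(U_n=u|S_{-k+1}^n)=(1+au\,h(W_n))/2$, then
\[
\PP(U_{n+1}=u,S_{n+1}=s\,|\,S_{-k+1}^n)
=\frac{1+a\lambda u\,h(W_n)}2\,Q_u(s|W_n)
=\bar Q(s|W_n)\,\frac{1+au\,h(W_n\cdot s)}2.
\]
By induction, the second model is stationary and has the same observed law as the
first. Both are irreducible finite chains, so both are ergodic.

Finally, $h(*\cdot s)$ equals $h_k<0$ for $s=0$, and equals~1 otherwise. Under
$Q_u(\cdot|*)$, and given $Z=0$, the events $\{X=0\}$ and $\{Y=0\}$ therefore
have odds ratio $(1+auh_k)/(1+au)\ne1$. So neither $Q_1$ nor $Q_{-1}$ is null,
and the CCDI rate of the second model is positive by
Proposition~\ref{prop:rate}~$(iii)$. \qed

\end{document}
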